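# Online Adaptive Mahalanobis Clustering: One Sketch for All Metrics under Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned Mahalanobis metric keeps changing, and a sketch built for one metric says little about the next. We show that for $k$-means and $k$-median, a single linear sketch serves all Mahalanobis metrics, with no bound on the condition number. For $n$ labeled points in $\{0,\dots,\Delta-1\}^d$, it uses $(kd\log(n\Delta))^{O(k^2)}\varepsilon^{-2}$ space and time per operation. It supports insertions and deletions, and it estimates the cost within $1\pm\varepsilon$ for a metric and centers given afterwards. From it we obtain a data structure for cost queries and exact distance sampling under adaptive updates to both the metric and the points.

We then show that the labels cannot be dropped. If copies of a point are indistinguishable, every one-pass algorithm that handles deletions needs $n^{\Omega(1)}$ bits. This holds for three centers in eleven dimensions, even with a polynomial approximation factor. Finally, we show that the optimal exponent of $d$ for static data is $k+o(k)$.

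## 1 Introduction

A positive semidefinite matrix $A=U^\top U$ defines the Mahalanobis distance $\|x-y\|_A=\|U(x-y)\|_2$. Metric learning algorithms revise $A$ many times, and each revision changes how well a set of centers fits the data.

Motivated by clustering and nearest neighbor methods, Qin, Reddy and Song [QRS23] asked for sketches that survive online changes to both the metric and the points. Their data structure keeps the whole data set and revisits every point whenever the metric changes. We ask whether clustering requires either of these.

Fix $z\in[1,2]$, so that $z=1$ is $k$-median and $z=2$ is $k$-means. For a set $C\subset\mathbb R^d$ of at most $k$ centers, let
$$\mathrm{cost}(X,A,C)=\sum_i\min_{c\in C}\|x_i-c\|_A^z .$$

**Definition 1 (Approximate Mahalanobis Cost Estimation).** A stream inserts and deletes *items* $(i,x_i)$, where $i\in[n]$ is a label and $x_i\in\{0,\dots,\Delta-1\}^d$. Only present items are deleted, and present items have distinct labels. Afterwards we receive a query $(A,C)$ and must output $(1\pm\varepsilon)\,\mathrm{cost}(X,A,C)$ without access to the data.

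In the online version the data may be stored, and the goal is to make every operation fast.

**Definition 2 (Online Adaptive Mahalanobis Clustering).** Support the following operations, each of which may depend on all earlier answers.

- **Initialize**$(U\in\mathbb R^{d\times d},x_1,\dots,x_n)$. Preprocess the metric and the grid points.
- **UpdateU**$(u,a)$. Add $u\in\mathbb R^d$ to row $a$ of $U$.
- **UpdateX**$(y,i)$. Replace $x_i$ by the grid point $y$.
- **QueryCost**$(C)$. Output $(1\pm\varepsilon)\,\mathrm{cost}(X,U^\top U,C)$.
- **SampleExact**$(C)$. Output $i$ with probability proportional to the cost of $x_i$, or report that the total cost is zero.

Our main result is a dichotomy for deletions.

- **With labels, a small linear sketch exists** (Theorem 5). For fixed $k$, its size and running time are polynomial in $d$, $\log(n\Delta)$ and $1/\varepsilon$. The online problem has a solution with the same kind of time bounds (Theorem 8).
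- **Without labels, polynomial space is necessary** (Theorem 10). This holds for arbitrary one-pass algorithms, with $k=3$ and $d=11$.

To our knowledge, no sublinear-space algorithm with deletions was known for this problem. Every summary needs $\Omega(\min\{n,\binom dk\})$ bits (Proposition 13), so the exponent must grow with $k$. For static data we match this lower bound up to $o(k)$ in the exponent (Theorem 14).

**Roadmap.** Section 2 reviews earlier work, Section 3 fixes notation, and Section 4 outlines the proofs. Section 5 constructs the sketch, and Section 6 turns it into an adaptive data structure. Section 7 proves the lower bounds, and Section 8 concludes. Appendix A treats static data.

## 2 Related Work

**Sketching.** For a fixed Euclidean metric, clustering under insertions and deletions is possible in small space [Ind04, FS05, BFL+17]. These algorithms use grids whose cells are small in that metric. Under an ill-conditioned $A$, one such cell can meet many clusters.

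Coresets for Gaussian mixtures allow the covariances to vary. Those of [LFKF18] need bounds on the eigenvalues, and those of [FKW19] have size exponential in $d$. A rank-one $A$ turns the centers into parallel hyperplanes, and the projective clustering coresets of [EV05, TWZ+22] are also exponential in $d$ for hyperplanes.

### 2.1 Adaptive Estimation and Online Metric Learning

Cherapanamjeri and Nelson [CN20] introduced adaptive distance estimation. The work [QRS23] extended it to changing metrics, with online learners such as [SSN04, JKDG08] in mind. Our sampler walks down a segment tree, as theirs does. Their nodes store sums of points, which do not determine sums of distances, so our nodes store sketches. We handle adaptivity by making the law of each answer independent of the sketches, a principle also used in [BGJ+22].

### 2.2 Lower Bounds for Streams with Deletions

Reductions from streaming algorithms to linear sketches appear in [LNW14, HLY19, JLY26], and their limits are studied in [KP20]. Like [HLY19], we feed the algorithm independent blocks and condition on its memory states. We analyze the resulting sum with a short entropy argument. Hiding parallel hyperplanes in a random direction is familiar from statistical query lower bounds [DKS17].

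## 3 Preliminaries

### 3.1 Notation

Throughout, $k$ is the number of centers, $n,\Delta\ge2$, and $\langle x,y\rangle_A=x^\top Ay$. For a query $(A,C)$, put $g(x)=\min_{c\in C}\|x-c\|_A$. The cost of point $i$ is $v_i=w_i\,g(x_i)^z$, and $v(S)=\sum_{i\in S}v_i$. All weights $w_i$ equal one, except in Theorem 14 and its proof.

We write $\mathcal T$ for a quantity bounded by $(kd\log_2(n\Delta))^{O(k^2)}$, and $\mathrm{TV}$ for total variation distance. Arithmetic, real powers, and draws of uniform or exponential variables take unit time.

### 3.2 Background

**Definition 3 (Exposed point).** A query *$\eta$-exposes* $i\in S$ if $v_i>0$ and $v(S\setminus\{i\})\le\eta^zv_i$.

Since $z\le2$, exposure implies
$$\sum_{j\in S\setminus\{i\}}(v_j/v_i)^{2/z}\le\eta^2.\tag{1}$$

**Definition 4 (Digit moments).** The *word* $\phi\in\{0,1\}^m$ of an item lists the binary digits of its label and its coordinates, so $m=O(d\log\Delta+\log n)$. For a set $S$ of items,
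$$M_K(S)=\Big(\sum_{S}\prod_{a\in I}\phi_a\Big)_{I\subseteq[m],\ |I|\le K}.$$

This vector has at most $(m+1)^K$ integer entries and is additive in $S$. A point is a linear function of its word. Hence $M_K(S)$ determines $\sum_SP$ for every polynomial $P$ of degree at most $K$ in $x$ and $\phi$.

## 4 Technique Overview

Hashing and subsampling reduce cost estimation to recovering an exposed point from a bucket. The natural attempt weights each point by $\prod_c\|x-c\|_A^2$. This fails when the centers lie at very different scales, because a cheap point near a remote center receives an enormous weight. Raising the multiplicities of remote centers doubles the degree with each center, as with the separating polynomials of [BFKŠ01].

We instead remove remote clusters exactly. A polynomial of degree $O(k)$ approximates the indicator of a group of clusters. The digit moments of that group are integers, so rounding erases the error. Each split therefore adds $O(k)$ to the degree. A test on the moments certifies each rounding, so the decoder never reports a false point.

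Rounding works only after subsampling has reduced the expensive part of a bucket to a single item. Without labels, identical copies cannot be subsampled. The lower bound exploits this by hiding a heavily repeated point near three close hyperplanes, together with a light background. Every small-space algorithm behaves as if it stored the sums of a few bounded features. In dimension eleven, averages of these features over parallel hyperplanes have five derivatives. This smoothness lets the hyperplanes and the background imitate the hidden point.

## 5 Moment Sketch for Approximate Mahalanobis Cost Estimation

**Theorem 5 (Main result).** For $\varepsilon,\delta\in(0,1)$, there is a randomized linear sketch of $\mathcal T\varepsilon^{-2}\log(2/\delta)$ bits, including its random seed, with the following procedures.

- **Insert**$(i,x)$ and **Delete**$(i,x)$ take time $\mathcal T\log(2/\delta)$.
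- **Query**$(A,C)$ takes time $\mathcal T\varepsilon^{-2}\log(2/\delta)$. For every stream, every $A\succeq0$ and every set $C$ of at most $k$ centers, it returns $(1\pm\varepsilon)\,\mathrm{cost}(X,A,C)$ with probability at least $1-\delta$.

If all points are distinct, each can serve as its own label. In an insertion-only stream, the arrival time is a label. A further factor $O((d^2+kd)b)$ makes the sketch correct for all queries with $b$-bit entries simultaneously.

The proof uses two deterministic lemmas.

**Lemma 6 (Certified splitting).** Let $P$ have degree $e\le K/4$, and let $S_1$ consist of the items of $S$ with $P>1/2$. If $\sum_SP^2(1-P)^2<1/16$, then $M_{K-3e}(S_1)$ can be computed from $M_K(S)$. The hypothesis can also be tested from $M_K(S)$.

*Proof.* Every real $p$ satisfies
$$\big|3p^2-2p^3-\mathbf 1\{p>1/2\}\big|\le8p^2(1-p)^2 .$$
For $p\le1/2$ this follows from $1+2q\le8q^2$ with $q=1-p\ge1/2$. The other case is symmetric.

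Monomials in $\phi$ take values in $\{0,1\}$. So for $|I|\le K-3e$, the computable number $\sum_S(3P^2-2P^3)\prod_{a\in I}\phi_a$ differs by less than $1/2$ from the integer $\sum_{S_1}\prod_{a\in I}\phi_a$. We round it. The test has degree $4e\le K$. ∎

**Algorithm 1: Recover.** The input is $A$, a set $C'$ of $j\ge1$ centers, and $M_{2j^2+1}(S')$ for some set $S'$ of items.

1. Let $W(x)=\prod_{c\in C'}\|x-c\|_A^2$. If $\sum_{S'}W>0$, compute $\bar\phi=\sum_{S'}W\phi/\sum_{S'}W$ and round each coordinate to obtain $\phi^*$. Output $\phi^*$ if $\|\bar\phi-\phi^*\|_1<1$.
2. Let $c,c'\in C'$ attain the $A$-diameter $D$ of $C'$. Stop if $D=0$. Otherwise put $t(x)=\langle x-c,c'-c\rangle_A/D^2$.
3. Split $C'$ into $C_0,C_1$ at a largest gap of $t(C')$. Let $p$ be the polynomial of least degree that equals $0$ on $t(C_0)$ and $1$ on $t(C_1)$. Put $P=p\circ t$.
4. Stop if the test of Lemma 6 fails. Otherwise compute the moments of $S_1$ and of $S_0=S'\setminus S_1$, and recurse on $(C_0,S_0)$ and $(C_1,S_1)$.

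**Lemma 7 (Recovery).** Let $K=2k^2+1$, $\Gamma=10(4k)^{k+2}$ and $\eta=(2\Gamma)^{-k}/\sqrt{2m}$. Given $M_K(S)$ and $(A,C)$, Algorithm 1 runs in time $\mathcal T$ and outputs only words of items in $S$. If the query $\eta$-exposes an item of $S$, then that item is output.

*Proof of running time.* At a call with $j$ centers, $\deg P\le j-1$. We have
$$\max\{2j+1,\,4(j-1)\}\le2j^2+1,\qquad 2j^2+1-3(j-1)\ge2(j-1)^2+1 .$$
Thus all required moments are available. There are fewer than $2k$ calls, and each takes time polynomial in $(m+1)^K$.

*Proof of correctness.* By Lemma 6, every call holds the true moments of a subset of $S$. The number $\|\bar\phi-\phi^*\|_1$ is the $W$-weighted average Hamming distance from the words of this subset to $\phi^*$. If it is below one, some word equals $\phi^*$. So every output is genuine.

Next we bound $p'$. We have $|t(x)-t(y)|\le\|x-y\|_A/D$, $t(c)=0$ and $t(c')=1$. Hence $t(C')\subseteq[0,1]$, and the chosen gap has length at least $1/k$.

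Consider a divided difference of $p$ of order $e\ge1$ on consecutive nodes. It vanishes if the nodes lie on one side of the gap. Otherwise the denominator in its recursion is at least $1/k$. By induction its absolute value is at most $(2k)^e$. Newton's formula then gives, on $[-1,2]$,
$$|p'|\le\sum_{e<k}e\,2^{e-1}(2k)^e\le\Gamma/10 .$$

Let $x_0$ be exposed, and put $\rho=g(x_0)$. Assign each item to a nearest center of $C$, and follow the calls whose centers include that of $x_0$. We maintain the invariant that $S'$ consists of exactly the items assigned to $C'$.

*Case $D\ge\Gamma\rho$.* An item $x$ assigned to a center $c''$ satisfies
$$|P(x)-P(c'')|\le g(x)/(10\rho)\le1/10,\qquad P(c'')\in\{0,1\}.$$
By (1), $\sum_{S'}P^2(1-P)^2\le1.21(1+\eta^2)/100<1/16$. So the test passes and the invariant is preserved.

*Case $D<\Gamma\rho$.* This occurs at the latest when $j=1$. Here $W(x_0)\ge\rho^{2j}$, while every other item has $W(x)\le g(x)^2(2\Gamma\rho)^{2j-2}$. By (1), the other items have total weight at most $W(x_0)/(2m)$. Step 1 therefore outputs the word of $x_0$. ∎

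**Proof of Theorem 5.** We use the recursive estimator of Braverman and Ostrovsky [BO13]. Put $\ell=\lceil\log_2(20n)\rceil$ and $\theta=(\varepsilon/(20\ell))^2$. Choose independent functions $b_1,\dots,b_\ell:[n]\to\{0,1\}$, each unbiased and pairwise independent. Let $S_j$ consist of the present items whose labels satisfy $b_1=\dots=b_j=1$.

For each $j<\ell$, hash the labels of $S_j$ pairwise independently into $B$ buckets, where $B$ is the least power of two exceeding $2/(\theta\eta^2)$. Repeat this independently $\lceil\log_2(20n\ell)\rceil$ times. Store $M_K$ for every bucket. This is a linear sketch of $\mathcal T\varepsilon^{-2}$ bits, and an update touches $O(\log^2n)$ buckets.

On a query, run Algorithm 1 on every bucket. Let $H_j\subseteq S_j$ be the items recovered at level $j$. Their costs can be computed exactly. Output
$$\widehat F=\sum_{j<\ell}2^j\sum_{i\in H_j}(1-2b_{j+1}(i))\,v_i .$$

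Let $F=v(S_0)$, and call $i\in S_j$ *heavy* if $v_i>\theta v(S_j)$. In one repetition, the other items in the bucket of a heavy item have expected cost at most $\eta^2v_i/2$. So it is exposed with probability at least $1/2$. With probability at least $0.9$, all heavy items at all levels are recovered and $S_\ell$ is empty.

If each $H_j$ is replaced by $S_j$, the estimator telescopes to $F-2^\ell v(S_\ell)$. On the event above, therefore,
$$F-\widehat F=\sum_{j<\ell}2^j\sum_{i\in L_j}(1-2b_{j+1}(i))\,v_i,\tag{2}$$
where $L_j$ consists of the non-heavy items of $S_j\setminus H_j$.

The function $b_{j+1}$ is independent of $L_j$. So the inner sum has expected absolute value at most
$$\mathbb E\Big(\sum_{i\in L_j}v_i^2\Big)^{1/2}\le\sqrt\theta\;\mathbb E\,v(S_j)=\sqrt\theta\,2^{-j}F .$$
By Markov's inequality, the right side of (2) is at most $\varepsilon F$ in absolute value with probability at least $0.95$. The estimator succeeds with probability at least $0.85$. We return the median of $O(\log(2/\delta))$ independent copies. ∎

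## 6 Online Adaptive Mahalanobis Clustering Maintenance

**Theorem 8.** Consider at most $Q$ operations chosen by an adversary who sees all answers, and put $L=\log(2Q/\delta)$. There is a data structure for Definition 2 with the following running times.

- **Initialize** takes $n\mathcal TL$ time.
- **UpdateU** takes $O(d)$ time.
- **UpdateX** takes $\mathcal TL$ time.
- **QueryCost** takes expected time $\mathcal TL^2\varepsilon^{-2}$.
- **SampleExact** takes expected time $\mathcal TL$.

It can be coupled with an ideal machine that draws fresh exact samples. Outside a failure event of probability at most $\delta$, the two agree, the time bounds apply, and all cost estimates are correct.

Store the points, $U$, and a balanced segment tree on $[n]$ of depth $h=\lceil\log_2n\rceil$. Each node holds the sketch of Theorem 5 for its items, with accuracy $\varepsilon_0=1/(4h)$ and failure probability $\delta/(4nQ)$. No sketch depends on $U$, and UpdateX changes only the sketches on one path. This gives the first three bounds.

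**Lemma 9 (Exact simulation).** Fix a query of total cost $F>0$, and suppose that all node estimates for it are accurate. Then we can generate a marked Poisson process in which mark $i$ has rate exactly $v_i$, in expected time $\mathcal TL$ per arrival.

*Proof.* Walk down from the root, choosing each child with probability proportional to its estimate. The probability $\pi_i$ of reaching leaf $i$ is computed along the way, and
$$\pi_i\ge\Big(\frac{1-\varepsilon_0}{1+\varepsilon_0}\Big)^h\frac{v_i}F\ge\frac{v_i}{2F}.$$

Let $\Lambda\in[3F,5F]$ be four times the root estimate, and generate a Poisson process of rate $\Lambda$. At each arrival, walk to a leaf $i$ and accept with probability $v_i/(\Lambda\pi_i)\le2/3$. By Poisson thinning, accepted arrivals with mark $i$ have rate $v_i$. Each arrival is accepted with probability $F/\Lambda\ge1/5$. ∎

**Proof of Theorem 8.** If the root estimate is zero, we report zero cost. Otherwise SampleExact returns the first mark. QueryCost returns $r/T_r$, where $T_r$ is the time of arrival number $r=O(\varepsilon^{-2}L)$. Since $FT_r$ is a sum of $r$ independent unit exponentials, this estimate fails with probability at most $\delta/(2Q)$.

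The ideal machine answers in the same way, but generates the Poisson process directly from the data. Its interaction with the adversary is independent of the hash functions. So with probability at least $1-\delta/2$, all node estimates are accurate on all of its queries. By Lemma 9, the two machines can be coupled to agree until the first inaccurate estimate. ∎

## 7 Lower Bounds

In an *unlabeled* stream, each update inserts a point or deletes one copy of a present point.

**Theorem 10 (Labels are necessary).** There is a constant $c>0$ such that the following holds for all large $n$ and all $z\in[1,2]$. Consider a randomized one-pass algorithm for unlabeled streams of at most $n$ updates in $\{0,\dots,n-1\}^{11}$. Suppose that for each stream and each query with three centers, it approximates the cost within a factor $n^c$ with probability at least $2/3$. Then it uses at least $n^c$ bits.

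### 7.1 The Hard Distribution

Let $s$ be a large integer, and put
$$\rho=s^{-10},\quad m=\rho^{-16},\quad M=\rho^{-20},\quad W_0=M\rho^2/s^3,\quad W_1=\rho^{-26},\quad \tau=\rho^{26}.$$
Let $Y=\rho^{25}\mathbb Z^{11}\cap[-3,3]^{11}$, which is an integer grid after scaling and translation. Write $[y]$ for the point of $Y$ nearest to $y$, and $\mathbb B$ for the unit ball. We identify multisets with vectors in $\mathbb Z^Y$, whose standard basis vectors are $e_y$.

Choose a uniform unit vector $u$ and an independent uniform $x\in\mathbb B$. Put $t=\langle u,x\rangle$. The query is
$$A=uu^\top,\qquad C=\{(t+j\rho)u:\ j=1,3,5\}.$$
Let $\nu_t$ be the law of $(t+j\rho)u+w$, where $j$ is uniform in $\{1,3,5\}$ and $w$ is uniform in the unit ball of $u^\perp$. The multiset $a_0$ has two parts, with all samples and multiplicities drawn independently.

- *Background.* Draw $s^2$ uniform points of $\mathbb B$ and round them to $Y$. Give each a uniform multiplicity in $\{0,\dots,W_0-1\}$.
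- *Hyperplanes.* Draw $y_1,\dots,y_m\sim\nu_t$. Give each $[y_j]$ a uniform multiplicity in $\{0,\dots,W_1-1\}$.

Let $a_1=a_0+Me_{[x]}$. Rounding moves a point by at most $2\rho^{25}$. Hence
$$\mathrm{cost}(a_0)\le9s^2W_0+2mW_1\rho^{25}\le10M\rho^2/s,\qquad \mathrm{cost}(a_1)\ge M\rho^2/4 .$$
An approximation within a factor $\sqrt s/7$ distinguishes the two.

Choose $R=s^{O(1)}$ so that $\iota=|Y|\ln(R+1)/R\le\tau^2/4$. The stream first inserts independent uniform blocks $Z_1,\dots,Z_R\in\{0,1\}^Y$. Put $Z=\sum_rZ_r$. For a uniform bit $b$, the stream then applies $a_b-Z$ by unit updates, in a fixed order of coordinates. No multiplicity becomes negative, and the length is $s^{O(1)}$.

### 7.2 Proof of Theorem 10

Suppose an algorithm with $S\le s/2$ bits finds $b$ with probability at least $2/3$. We count a step counter of $O(\log s)$ bits as part of its memory. By averaging, we fix its coins.

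Condition on its memory states after each of the $R$ blocks. The blocks remain independent, and $Z_r$ is uniform on the set $\mathcal A_r$ of blocks causing the given transition. With probability at least $0.99$, every $\mathcal A_r$ has density at least $2^{-S}/(100R)$. Fix such a sequence of states for which the success probability is at least $0.65$. The output is now a function of $a_b-Z$ and the query.

For $h\in\mathbb Z^Y$, define $\|h\|_Z=\mathrm{TV}(Z,Z+h)$ under this conditioning. This quantity is symmetric and subadditive.

**Lemma 11 (Invisible vectors).** Every set of $s$ coordinates supports a nonzero $h\in\{0,\pm1\}^Y$ with $\|h\|_Z\le\tau$.

*Proof.* Independence gives $\sum_rI(Z_r;Z)\le H(Z)\le|Y|\ln(R+1)$. So $I(Z_r;Z)\le\iota$ for some $r$. Put $Z'=Z-Z_r$. By Markov's and Pinsker's inequalities, at least half of all $v\in\mathcal A_r$ satisfy $\mathrm{TV}(Z'+v,Z)\le\sqrt\iota$.

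These vectors have density at least $2^{-S}/(200R)>2^{-s}$. So two distinct ones, $v$ and $v'$, agree outside the given coordinates. Finally,
$$\|v-v'\|_Z\le\mathrm{TV}(Z'+v,Z'+v')\le2\sqrt\iota\le\tau .\qquad∎$$

Say that $B\subseteq Y$ *spans* $y\in Y$ if $\|e_y-\psi\|_Z\le\tau$ for some $\psi\in\{0,\pm1\}^B\subseteq\mathbb Z^Y$. Scan the rounded background points in order, and add to $B$ each point that is not yet spanned. Then $|B|<s$. Otherwise Lemma 11 would give a vector supported on $B$, and the last-added point of its support would already have been spanned.

The probability that a fresh background point is unspanned never increases during the scan. These probabilities sum to less than $s$ in expectation. Hence the final $B$ spans $[x]$ with probability at least $1-1/s$.

If $y\in\mathbb B$ and $B$ spans $[y]$, let $\psi(y)$ be a fixed spanning vector for $[y]$. Otherwise let $\psi(y)=0$. The function $\psi:\mathbb R^{11}\to\{0,\pm1\}^B$ is independent of $u$ and $x$.

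**Lemma 12 (Imitating the hidden point).** There are integers $n_1,\dots,n_m$, depending on $u$ and the sampled points but not on their multiplicities, with the following properties. We have $n_j=0$ whenever $\psi(y_j)=0$, and $\sum_j|n_j|\le2s\rho^{-25}$. Moreover,
$$\beta=M\psi(x)-\sum_jn_j\psi(y_j)\quad\text{satisfies}\quad\mathbb E\|\beta\|_2=O(Ms\rho^{5/2}).$$

*Proof.* Fix $\psi$. With $w$ as in the definition of $\nu_t$, put
$$G_t=\mathbb E_w\big[\psi(tu+w)\psi(tu+w)^\top\big],\qquad H_t=\mathbb E_{\nu_t}[\psi\psi^\top]=\tfrac13(G_{t+\rho}+G_{t+3\rho}+G_{t+5\rho}).$$
Let $E_t=\sum_{j=0}^5(-1)^j\binom5jG_{t+j\rho}$. All $G_t$ are positive semidefinite, so
$$G_t\preceq30H_t+\|E_t\|_F\,I.\tag{3}$$

An entry $f$ of $\psi\psi^\top$ is bounded by one and supported in $\mathbb B$. Up to a constant, the corresponding entry of $G_t$ is the integral of $f$ over the hyperplane $\langle u,y\rangle=t$. The Fourier transform of that integral in $t$ is $\hat f(\omega u)$. Taking the fifth difference multiplies it by $O(|\rho\omega|^5)$. Polar coordinates in $\mathbb R^{11}$ give
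$$\mathbb E_u\int\omega^{10}|\hat f(\omega u)|^2\,d\omega=O(\|f\|_2^2)=O(1).$$
Applying Plancherel's theorem and summing over the entries, we get
$$\mathbb E_u\int\|E_t\|_F^2\,dt=O(s^2\rho^{10}).\tag{4}$$

Put $\lambda=\rho^5$, $\xi=(H_t+\lambda I)^{-1}\psi(x)$ and $\alpha(y)=\langle\psi(y),\xi\rangle$. Then $|\alpha|\le s/\lambda$ and
$$\psi(x)=\mathbb E_{\nu_t}[\alpha\psi]+\lambda\xi .$$
Slice $\mathbb B$ orthogonally to $u$. By (3), (4) and Cauchy–Schwarz,
$$\begin{aligned}\mathbb E\|\lambda\xi\|_2^2&=O(1)\;\mathbb E_u\int_{-1}^1\lambda^2\,\mathrm{tr}\big((H_t+\lambda I)^{-2}G_t\big)\,dt\\&\le O(s)\;\mathbb E_u\int_{-1}^1(\lambda+\|E_t\|_F)\,dt=O(s^2\rho^5).\end{aligned}$$

The average of $\alpha(y_j)\psi(y_j)$ differs from $\mathbb E_{\nu_t}[\alpha\psi]$ by at most $s^{3/2}/(\lambda\sqrt m)=s^{3/2}\rho^3$ in expected Euclidean norm. Take $n_j=\lfloor M\alpha(y_j)/m\rfloor$. Then $\sum_j|n_j|\le Ms/\lambda+m\le2s\rho^{-25}$, and
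$$\mathbb E\|\beta\|_2\le O(Ms\rho^{5/2})+Ms^{3/2}\rho^3+m\sqrt s=O(Ms\rho^{5/2}).\qquad∎$$

Now write $Me_{[x]}=h+h'$, where
$$h=M\big(e_{[x]}-\psi(x)\big)-\sum_jn_j\big(e_{[y_j]}-\psi(y_j)\big),\qquad h'=\beta+\sum_jn_je_{[y_j]} .$$
If $B$ spans $[x]$, then $\|h\|_Z\le(M+2s\rho^{-25})\tau=o(1)$.

Condition on $u$ and all sampled points. Adding $h'$ only shifts the uniform multiplicities in $a_0$, so
$$\mathrm{TV}(a_0+h',a_0)\le\frac{\|\beta\|_1}{W_0}+\frac{\sum_j|n_j|}{W_1}.$$
The right side has expectation $O(s^{9/2}\rho^{1/2}+s\rho)=o(1)$.

Thus $a_0-Z$ and $a_1-Z$, taken jointly with the query, are $o(1)$ apart in total variation. The success probability is $1/2+o(1)$, a contradiction. Taking $s$ to be a small power of $n$ proves Theorem 10. ∎

### 7.3 Dependence on the Dimension

**Proposition 13.** Let $k\le d$. Any summary of at most $n$ points of $\{0,1\}^d$ that approximates each cost within a finite factor, with probability at least $2/3$, needs $\Omega(\min\{n,\binom dk\})$ bits.

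*Proof.* Let $X$ be a subset of a fixed family of $\min\{n,\binom dk\}$ vectors of Hamming weight $k$. For $x$ in the family, take $A=xx^\top$ and $C=\{(j/k)x:0\le j<k\}$. The cost is one if $x\in X$ and zero otherwise. The claim follows from the one-way lower bound for Index [KNR99]. ∎

For static data, this exponent is asymptotically correct.

**Theorem 14.** Let $d\ge2$ and $\varepsilon\in(0,1)$. Every finite positively weighted set in $\mathbb R^d$ has a reweighted subset of size
$$(2k)^{O(k)}\,d^{\,k+O(k^{6/7}\log2k)}\,\varepsilon^{-2}\log(2/\varepsilon)$$
that preserves the costs of all queries $(A,C)$ within $1\pm\varepsilon$.

The proof is in Appendix A.

## 8 Conclusion

For a fixed number of centers, labeled data can be sketched once and then evaluated under any Mahalanobis metric, even as points are inserted and deleted. If copies of a point cannot be told apart, deletions force polynomial space.

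Two questions remain open. For labeled streams, the exponent of $d$ lies between $k$ and $O(k^2)$, and we have not determined it. Also, Theorem 14 is an existence statement, and we do not know how to find its subset in polynomial time for fixed $k$.

## A Proofs for Static Data

The rounding argument of Section 5 can be made much cheaper when the number of points is small. We use this to bound the number of points that can each be exposed by their own query. Symbols introduced here are local to the appendix.

Suppose each $j\in[N]$ carries a word of a fixed length. A *cylinder of codimension $e$* is a subset of $[N]$ obtained by prescribing $e$ letters. A function has *degree at most $e$* if it is a linear combination of indicators of cylinders of codimension at most $e$. Degrees are subadditive under products.

The *order* $\mathrm{ord}(h)$ of $h:[N]\to\{0,\pm1\}$ is the least codimension of a cylinder on which $h$ has nonzero sum, or $\infty$ if there is none. Thus $\sum hf=0$ whenever $\deg f<\mathrm{ord}(h)$.

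Call $(h,t,c)$ *$\delta$-clustered* if the following hold, where $E=t-c$.

- The function $t$ has degree at most one.
- On the support of $h$, $|E|\le\delta$ and $c$ takes at most $k$ nonzero values, each of absolute value at least one.
- For every cylinder $Z$, value $v$ and integer $e\ge1$,
$$\Big|\sum_{j\in Z,\ c(j)=v}h(j)E(j)^e\Big|\le\delta^e.\tag{5}$$

These properties survive restricting $h$ to a set of values of $c$.

**Lemma 15.** Let $T=\max\{4,\lceil k^{1/7}\rceil\}$ and $\delta=(2k)^{-C_0k}N^{-1/T}$, where $C_0$ is a large absolute constant. There is an integer $K=k+O(k^{6/7}\log2k)$, depending only on $k$, with the following property. If $(h,t,c)$ is $\delta$-clustered and $\sum_{c(j)=0}h(j)\ne0$, then $\mathrm{ord}(h)\le K$.

### A.1 Proof of Theorem 14 from Lemma 15

Put $M=\lceil e^kd^K\rceil$, and choose $N=O(M\log M)$ with $2^{N-1}>(N+1)^M$. Let $H$ be a large constant times $\sqrt{\log N+d\log(k+2)}$, and put $\eta=\delta/(8k(d+1)H)$.

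We claim that in any weighted set, fewer than $N$ points are $\eta$-exposed by some query. Otherwise keep only $N$ such points. Order them so that $\sigma_j=w_j^{-1/z}$ is nondecreasing.

*Projection.* Scale the query exposing $x_i$ so that $g(x_i)=\sigma_i$. By (1), $\sum_{j\ne i}g(x_j)^2/\sigma_j^2\le\eta^2$. Let $a_i(j)\in[k]$ name the center nearest to $x_j$ for $j\ne i$, and set $a_i(i)=0$.

Take $u_i(x)=4k\langle G,Ux\rangle$, where $A=U^\top U$ and $G$ is standard Gaussian. Let $b_{i,a}$ be the image of center $a$, and let $b_{i,0}=u_i(x_i)$. Put $\xi_i(j)=u_i(x_j)-b_{i,a_i(j)}$. By the Gaussian density bound and Markov's inequality, some $G$ gives
$$|b_{i,a}-b_{i,0}|\ge\sigma_i\ \ (a\ne0),\qquad\sum_j\xi_i(j)^2/\sigma_j^2\le(8k\eta)^2 .$$

*Words.* Among the $u_i$, choose a basis $(u_l)_{l\in I}$ of their span with maximum volume. Then $|I|\le d$, and $u_i=\sum_{l\in I}\gamma_{il}u_l$ with $|\gamma_{il}|\le1$. Give $j$ the word $(a_l(j))_{l\in I}$, and define
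$$t_i(j)=\frac{\sum_l\gamma_{il}\,b_{l,a_l(j)}-b_{i,0}}{\sigma_i},\qquad c_i(j)=\frac{b_{i,a_i(j)}-b_{i,0}}{\sigma_i}.$$
The function $t_i$ has degree at most one, and $E_i=t_i-c_i=(\xi_i-\sum_l\gamma_{il}\xi_l)/\sigma_i$. Since $\sigma_j\le\sigma_i$ for $j\le i$, we get $\sum_{j\le i}E_i(j)^2\le(\delta/H)^2$.

*Pigeonhole.* There are at most $(k+2)^d$ cylinders. By Hoeffding's inequality, a uniform $\chi\in\{\pm1\}^N$ satisfies
$$\Big|\sum_{j\le i,\ j\in Z,\ c_i(j)=v}\chi_jE_i(j)^e\Big|\le\delta^e\quad\text{for all }i,Z,v\text{ and }e\ge1,$$
except with probability $2N(k+2)^{d+1}\sum_{e\ge1}\exp(-H^{2e}/2)\le1/2$.

Functions of degree at most $K$ are spanned by the cylinders of codimension at most $K$ that prescribe only nonzero letters. There are at most $\sum_{e\le K}\binom dek^e\le M$ of these. So two good vectors $\chi\ne\chi'$ have equal sums on all of them.

Then $h=(\chi-\chi')/2$ has order greater than $K$. Let $i$ be the last index in its support. The triple $(h,t_i,c_i)$ is $\delta$-clustered, and $c_i$ vanishes only at $i$. This contradicts Lemma 15 and proves the claim.

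*Halving.* The sensitivity [LS10] of a point is the supremum of its share of the cost over all queries. Sample each point of sensitivity greater than $s$ with probability $s\eta^2/2$. By Markov's inequality, each sampled point is exposed in the sample with probability at least $1/2$. The claim shows that at most $4N/(s\eta^2)$ points have sensitivity greater than $s$.

In a set of $n$ points, therefore, at least half have sensitivity at most $s=8N/(\eta^2n)$. Assign random signs to these points.

A level set $\{j:v_j>y\}$ is an intersection of $k$ halfspaces in the coordinates $(x_j\otimes x_j,\,x_j,\,1,\,w_j^{-2/z})$. So there are $n^{O(kd^2)}$ level sets. Some choice of signs has sum $O(\sqrt{qkd^2\log n})$ on every level set of size $q$.

Normalize the total cost to one, so that $q\le1/y$. Integrating over $0<y<s$ bounds the signed cost by $O(\sqrt{skd^2\log n})$. Delete the larger sign class and double the weights of the other. This removes at least a quarter of the points. Its relative error is $O(\sqrt{\Lambda\log n/n})$, where $\Lambda=kd^2N/\eta^2$.

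Repeat until $O(\Lambda\varepsilon^{-2}\log(\Lambda/\varepsilon))$ points remain. The errors are dominated by a geometric series, so for a suitable constant the total relative error is at most $\varepsilon$. Finally, $\Lambda=(2k)^{O(k)}d^{K(1+2/T)+O(1)}$, which gives the stated size. ∎

### A.2 Removing One Range of Scales

**Lemma 16.** Let $(h,t,c)$ be $\delta$-clustered, with $|c|\le R$ on the support of $h$. Let $\delta\le r'\le r/3$ and $r\le R$. Let $V$ be the set of values of $c$ on the support that exceed $r'$ in absolute value. For an integer $m\ge1$, put
$$q=m+|V|,\quad \Gamma=(5q)^{q+1},\quad J=\lceil\log_2(4q)\rceil,\quad\lambda=\ln(r/\delta).$$
Suppose that, for some $L$ and a large absolute constant $C_1$,
$$m\ln\frac r{2r'}\ge L\ge\ln(8N\Gamma),\qquad\lambda\ge\max\{\ln(3R/r),\ C_1q\ln 2q\}.$$
Then $h$ has a restriction $h'$ to a set of values that contains $0$ and lies in $[-4kr,4kr]$, such that
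$$\mathrm{ord}(h)\le\mathrm{ord}(h')+q-1+\kappa q\ln(3R/r),\qquad\text{where }\kappa=\frac{8J}\lambda\Big(2+\frac{4L}\lambda\Big).$$

*Proof.* Put $\theta=e^{\lambda/(4J)}$ and $\rho_s=r\theta^{-s}$ for $0\le s\le J$. The hypothesis gives $\theta\ge16q^2$ and $e^{\lambda/2}\ge8q\Gamma$. Let $W(\zeta)=\zeta^m\prod_{v\in V}(\zeta-v)$. Assign each index $j$ in the support to the root $c(j)$ if $c(j)\in V$, and to the root $0$ otherwise.

*The forest.* A *node at depth $s$* is a maximal run of consecutive roots with gaps at most $4\rho_s$. Nodes at consecutive depths form a forest under inclusion. For a node $B$ at depth $s$, we use the following notation.

- $\Omega_B$ is the closed complex $\rho_s$-neighborhood of its convex hull.
- $\Phi(B)=\ln\max_{\Omega_B}|W|$. This does not increase from parent to child.
- $X_B$ is the set of indices assigned to its roots, and $\nu(B)=\mathrm{ord}(h\mathbf 1_{X_B})$.

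Let $B_0$ be the node at depth zero that contains $0$. We take $h'=h\mathbf 1_{X_{B_0}}$, and we may assume $\nu(B_0)<\infty$. Since $\Phi(B_0)\ge q\ln r$, every node $D$ satisfies
$$\Phi(D)-\Phi(B_0)\le q\ln(3R/r)\le q\lambda.\tag{6}$$

*Interpolation.* For a node $B$, define
$$p_B(\zeta)=\frac1{2\pi\mathrm i}\oint_{\partial\Omega_B}\frac{W(\omega)-W(\zeta)}{W(\omega)(\omega-\zeta)}\,d\omega=\mathbf 1_{\Omega_B}(\zeta)-\frac{W(\zeta)}{2\pi\mathrm i}\oint_{\partial\Omega_B}\frac{d\omega}{W(\omega)(\omega-\zeta)} .$$
The first form shows that $p_B$ is a polynomial of degree less than $q$. The second is valid off the contour. It shows that $p_B-\mathbf 1\{v\in B\}$ vanishes at each root $v$ at least to the order of $W$. We also claim that
$$|p_B(\zeta)|\le\Gamma\max\{1,\ |W(\zeta)|e^{-\Phi(B)}\}\quad\text{for all }\zeta.\tag{7}$$

To see this, let $\mu=\min_{\partial\Omega_B}|W|$, and let $\Omega'$ be the $\frac32\rho_s$-neighborhood of the hull. A contour point is at least $\rho_s$ from every root and at most $4q\rho_s$ from every point of $\Omega'$. Hence $|W|\le(5q)^q\mu$ on $\Omega'$. The contour has length at most $8q\rho_s$, so $|p_B|\le3q|W|/\mu$ outside the interior of $\Omega'$. This proves (7) there, and the maximum principle proves it inside.

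*An extremal node.* Put $\tau_s=2^{J-s}\lambda/4$, so that $\tau_0\ge q\lambda$. Call $B$ *admissible* if $\Phi(B)\ge\Phi(B_0)$ and every proper ancestor $P$, at depth $s$, has $\Phi(P)-\Phi(B)\le\tau_s$. The node $B_0$ is admissible.

Choose an admissible $B$ minimizing $\nu(B)-\kappa\Phi(B)$. By (6), $\nu(B)\le\nu(B_0)+\kappa q\ln(3R/r)$. Choose a cylinder $Z$ of codimension $\nu(B)$ for which the integer $\sum_{Z\cap X_B}h$ is nonzero. It suffices to prove
$$\Big|\sum_Zh\cdot\big(p_B(t)-\mathbf 1_{X_B}\big)\Big|<1.\tag{8}$$
Indeed, (8) gives $\sum_Zh\,p_B(t)\ne0$, and so $\mathrm{ord}(h)\le\nu(B)+q-1$.

Write $f(D)=\Phi(D)-\Phi(B)$. Call a node $D$ at depth $s$ *high* if $f(D)>\tau_s$. Let $\mathcal D$ consist of the high nodes with no high proper ancestor. These nodes are pairwise disjoint and have the following properties.

- They have positive depth, by (6).
- They are disjoint from $B$, because neither $B$ nor any ancestor or descendant of $B$ is high.
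- They avoid the root $0$, because nodes containing it have $\Phi\le\Phi(B_0)$.
- They are admissible, because $\Phi(D)>\Phi(B)$ and their proper ancestors are not high.

We split the sum in (8) into three parts.

*Part 1: roots in a node $D\in\mathcal D$.* Let $D$ have depth $s$, and put $e_0=\lceil\kappa f(D)\rceil$. The choice of $B$ gives $\nu(D)\ge\nu(B)+e_0$. Expand $p_B$ about a root $v\in D$. The terms of degree below $e_0$ sum to zero against $h\mathbf 1_{Z\cap X_D}$.

The parent of $D$ has $f\le\tau_{s-1}<2f(D)$. By (7), $|p_B|\le\Gamma e^{2f(D)}$ on the disc of radius $\rho_{s-1}$ about $v$. On $X_D$ we have $|t-v|\le4q\rho_s\le\theta^{-1/2}\rho_{s-1}$. Cauchy's estimates bound the remaining terms, at each index, by
$$2\Gamma e^{2f(D)}\theta^{-e_0/2}\le2\Gamma e^{-4Lf(D)/\lambda}\le2\Gamma e^{-L}\le\frac1{4N}.$$

*Part 2: the other nonzero roots $v$.* The node at depth $J$ containing $v$ is not high. So $|p_B|\le\Gamma e^{\lambda/4}$ on the disc of radius $\rho_J=\delta e^{3\lambda/4}$ about $v$. Expand about $v$ and apply (5). The contribution of $v$ is at most
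$$\Gamma e^{\lambda/4}\sum_{a\ge1}(\delta/\rho_J)^a\le2\Gamma e^{-\lambda/2}\le\frac1{4q}.$$

*Part 3: the root $0$.* Here $|t|\le2r'$. Since $\Phi(B_0)\le\Phi(B)$, the function $p_B-\mathbf 1\{0\in B\}$ is bounded by $2\Gamma$ on the disc of radius $r$ about $0$. It vanishes to order at least $m$ at $0$. By the Schwarz lemma, each index contributes at most $2\Gamma(2r'/r)^m\le1/(4N)$.

Each part totals at most $1/4$, which proves (8). ∎

### A.3 Proof of Lemma 15

Put $\lambda_0=\ln(1/\delta)$, $\beta=T^{-3}$ and $L=T\lambda_0$. For $j\in\mathbb Z$, let $\ell_j=\lambda_0(1+\beta)^j$ and $R_j=\delta e^{\ell_j}$. Then $R_0=1$ and $(1+\beta)^{T+1}\le1+2/T^2$.

Choose $j_0\in\{-T-1,\dots,-2\}$ so that at most $k/T$ values of $c$ on the support have absolute value in the intervals $(R_j,R_{j+1}]$ with $j\equiv j_0\pmod T$. Run through $j=j_0+sT$, with $s$ decreasing from a sufficiently large integer to $0$. At each step apply Lemma 16 with
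$$r'=R_j,\qquad r=\frac{R_{j+1}}{4k},\qquad R=R_{j+T+1},\qquad m=\Big\lceil\frac{2L}{\beta\ell_j}\Big\rceil .$$
Skip the step if $V$ is empty.

We check the hypotheses. We have $\ell_j\ge\lambda_0/2$, so $m\le4T^4$ and $q=O(k)$. For large $C_0$,
$$\ln\frac r{2r'}=\beta\ell_j-\ln8k\ge\frac{\beta\ell_j}2\ge1,\qquad\lambda\ge\ell_j\ge C_1q\ln2q,$$
$$L\ge\ln(8N\Gamma),\qquad\ln\frac{3R}r\le\ell_{j+T+1}-\ell_j\le\frac{2\lambda}{T^2}.$$

Each step leaves $|c|\le R_{j+1}$ on the support, as the next step requires. After the last step $|c|<1$, so only the value $0$ remains. The final restriction therefore has order zero.

In a step that is not skipped, $q\le2(q-1)$ and $L/\lambda\le2T$. So the order drops by at most $(q-1)(1+O(\log(2k)/T))$.

A value belongs to $V$ in at most one step, unless it lies in one of the chosen intervals, in which case it belongs to at most two. Hence $\sum|V|\le k+k/T$. Also,
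$$\sum(m-1)\le4T^4\sum_{s\ge0}(1+\beta)^{-sT}\le8T^6 .$$
Therefore
$$\mathrm{ord}(h)\le\Big(k+\frac kT+8T^6\Big)\Big(1+O\Big(\frac{\log2k}T\Big)\Big)=k+O(k^{6/7}\log2k).\qquad∎$$
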